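# Multi-Class Normalized Cuts with Hard Grouping Constraints: Guarantees for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*— In interactive segmentation, Normalized Cuts must be minimized over many classes while some pixels have prescribed labels. Existing methods treat this problem by relaxation and local search. We give a randomized algorithm that satisfies any consistent set of hard label constraints and including (must-link) constraints exactly. With high probability it returns a $k$-class partition of an $n$-node graph within a factor $O(\sqrt{\log n\log k})$ of the constrained discrete optimum. The factor is a constant, independent of $n$ and $k$, if the graph excludes a fixed minor once linked nodes are merged and labelled nodes deleted. This covers four-connected pixel grids with arbitrary labelled pixels. The running time is polynomial in the input size, which includes $k$, and in the ratio of the total volume to the smallest node volume. That ratio is at most $n^2$ for affinities in $[0,1]$ with unit diagonal. Excluding and area constraints are not covered.**

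## I. Segmentation with Prescribed Labels

In interactive segmentation a user marks some pixels of each object, and an algorithm extends the marks to a partition of the image. The Normalized Cut [19] is a natural criterion for the extension, and grouping constraints were added to its spectral relaxation in [21]. Eriksson, Olsson and Kahl [12] showed that the two-class relaxation can be solved exactly under arbitrary linear equality constraints. For more classes they optimize one pair of classes at a time. They note that this may stop at a local minimum, and they leave rounding and initialization open.

Later multi-class methods use total variation [7], [18] or quadratic programs on the Stiefel manifold [9]. They do not provide an approximation ratio for the discrete problem, and the general form of the Stiefel program is itself NP-hard [20].

Guarantees exist for neighbouring problems. Without labels, and with polynomially bounded node weights, a polylogarithmic ratio is obtained in [1] by reduction to trees. The largest conductance of a class is approximated within $O(\sqrt{\log n\log k})$ in [15], again without labels and with only $(1-\epsilon)k$ classes. One terminal per class is allowed in [5] and [8], but there the cuts are not divided by class volumes. With labels, the tree decompositions of [17] can be combined with dynamic programming over all class volumes, which takes time exponential in $k$. We know of no earlier polylogarithmic guarantee for the labelled problem when $k$ is part of the input.

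This paper gives one. The ratio is $O(\sqrt{\log n\log k})$ in general, and constant when the unlabelled part of the graph excludes a fixed minor. The time is polynomial when the node volumes are polynomially related. Theorem 1 is the precise statement. Our concern is worst-case guarantees: the constants are very large, and no experiments are reported.

### A. Problem Formulation

Let $G$ have node set $V$ of size $n$, non-negative symmetric weights $w$ and a positive node measure $\mu$. Write $w(S,S')$ for the total weight between disjoint sets, and put
$$\delta(S)=w(S,V\setminus S),\qquad \phi(S)=\delta(S)/\mu(S),\qquad \delta_U(S)=w(S,U\setminus S)\quad(S\subseteq U).$$
For $k\ge2$ we seek a partition into non-empty classes that minimizes
$$N_{cut}(A_1,\dots,A_k)=\sum_{i=1}^k\phi(A_i).\tag{1}$$
This is the Normalized Cut when $\mu(v)=\sum_u w_{uv}$. We scale the measure so that $\min_v\mu(v)=1$ and write $R=\mu(V)$.

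A *hard* constraint places a node in a given class. An *including* constraint places two nodes in the same class. We merge the nodes joined by including constraints, and merge all nodes labelled $i$ into a *terminal* $t_i$, adding weights and measures. A class with a terminal is *seeded*. Feasibility is easy to test and is assumed. We fix an optimal feasible partition $S_1,\dots,S_k$, of value $\mathrm{OPT}$. A set is *free* if it contains no terminal. It is *admissible for $i$* if it contains no terminal other than $t_i$.

Two further types of constraint are used in [12], and neither allows a finite ratio for general $k$ unless P = NP. Feasibility under excluding constraints is graph colouring. Under exact area constraints, deciding whether $\mathrm{OPT}=0$ contains 3-Partition, as in [3]. A constant ratio on general graphs is also not to be expected, since (1) contains uniform sparsest cut; see the preprint [16].

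Labels change the nature of the problem. Suppose that the terminals are joined only to each other and that there are many isolated nodes. The unconstrained optimum is zero. With labels, the classes compete for the isolated nodes, and class $i$ should receive volume roughly proportional to $\sqrt{\delta(t_i)}$. In general the contested volume may come in indivisible pieces, and it may be attached to the terminal of another class.

Our algorithm first chooses a volume scale for each seeded class. It then removes regions from the graph, from small scales to large, and splits them into pieces. Finally it distributes the pieces among the classes. We use the constants
$$\varepsilon=2^{-6},\quad K=2^{11},\quad H=2^{13},\quad \theta=2^{-23},\quad \gamma=2^{-51},$$
which are absorbed in the $O$-notation. A *scale* is an integer power of two.

## II. Finding Sparse Sets

We say that we are in the *minor-free case* if $G$ without its terminals excludes a fixed minor. In that case $\alpha$ denotes a sufficiently large constant depending on the minor. Otherwise $\alpha$ is a sufficiently large multiple of $\sqrt{\log n\log k}$. We use four published results.

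**(T1)** For a node-weighted graph on a set $P$, the minimum of $w(X,P\setminus X)/\min(\mu(X),\mu(P\setminus X))$ can be approximated in polynomial time within $O(\sqrt{\log n})$ [4]. The factor is constant if the graph excludes a fixed minor [13]. Adding one node to such a graph gives a graph that again excludes a fixed minor.

**(T2)** Given edge lengths $z$ on a graph excluding a fixed minor, and $r>0$, one can sample a partition whose clusters have diameter at most $r$ in the path metric of the graph, such that each edge $e$ is cut with probability $O(z(e)/r)$ [13].

**(T3)** Let $n$ vectors in the unit ball, together with $0$, satisfy the triangle inequality for squared distances, and let $2\le m\le \mathrm{poly}(n)$. For some $a\ge1/\mathrm{poly}(n)$ and $D=O(\sqrt{\log n\log m})$, one can sample a subset $S$ with the following properties [10], [5, Thm. 2.2]:

- $\Pr(x\in S)=a\|x\|^2$.
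- $S$ separates $x$ and $y$ with probability at most $aD\|x-y\|^2$.
- $\Pr(y\in S\mid x\in S)\le1/m$ whenever $\|x-y\|^2\ge\frac12\min(\|x\|^2,\|y\|^2)$.

**(T4)** If every column of a real matrix $A$ has $\ell_1$-norm at most 2, then every vector $x$ with entries in $[0,1]$ can be rounded to a 0–1 vector $y$ with $\|A(x-y)\|_\infty\le2$ [6].

We also minimize ratios of a cut to a positive affine function of the set, with some nodes forced in or out. This is done exactly by a sequence of minimum cuts, as in [2], [14]. Numerical errors in semidefinite programs can be made exponentially small and are ignored.

Our first lemma adapts the small-set expansion algorithm of [5]. Its second alternative is what keeps $\log k$, rather than $\log R$, in the ratio.

*Lemma 1:* Let $U\subseteq V$ contain a non-empty free set of measure at most $s$, and let $\phi^*$ be the least value of $\delta_U(S)/\mu(S)$ over such sets. In polynomial time one can find, with high probability, either

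(a) a free set $X\subseteq U$ with $0<\mu(X)\le6s$, or

(b) $12k^2$ disjoint free subsets of $U$, each of measure at least $12Hks$,

such that every returned set has $\delta_U/\mu\le\alpha\phi^*$.

*Proof:* Assign a vector $x_v$ to each $v\in U$, with $x_v=0$ for terminals. Put $f(v)=\|x_v\|^2$ and $z(u,v)=\|x_u-x_v\|^2$. Minimize the sum of $w_{uv}z(u,v)$ over the edges in $U$, subject to the squared triangle inequalities on these vectors and $0$, and to
$$\sum_v\mu(v)f(v)=1,\qquad \sum_v\mu(v)\langle x_u,x_v\rangle\le s f(u)\quad(u\in U).$$
A scaled indicator vector shows that the value is at most $\phi^*$. The triangle inequalities give $\langle x_u,x_v\rangle\ge0$ and $|f(u)-f(v)|\le z(u,v)$.

Let $\Omega_r=\{v:r\le f(v)\le2r\}$, so that $\int_0^\infty\mu(\Omega_r)\,dr=1/2$. An edge $uv$ leaves $\Omega_r$ for a set of $r$ of length at most $\frac32z(u,v)$. The integral of $1/r$ over the $r$ for which the edge lies inside $\Omega_r$ is at most $\ln2$. Hence one of the polynomially many non-empty sets $\Omega=\Omega_r$ satisfies
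$$\delta_U(\Omega)+\frac1r\sum_{uv\subseteq\Omega}w_{uv}z(u,v)\le5\phi^*\mu(\Omega).\tag{2}$$
This set is free. For $u\in\Omega$ let $N(u)=\{v\in\Omega:z(u,v)\le r\}$. Every $v\in N(u)$ has $\langle x_u,x_v\rangle\ge r/2$, so $\mu(N(u))\le4s$.

In the minor-free case, apply (T2) to $G[\Omega]$. Every cluster lies in some $N(u)$. By (2), with constant probability some cluster has ratio $O(\phi^*)$, which gives (a).

In general, apply (T3) to the vectors $x_v/\sqrt{2r}$, $v\in\Omega$, with $m=1728Hk^3$. Put $s'=4s+2\mu(\Omega)/m$. Given $u\in S$, Markov's inequality shows that $\mu(S)\le s'$ with probability at least $1/2$. Let $Q\subseteq\Omega$ satisfy $\mu(Q)\ge\mu(\Omega)/2$. Set $S'=S\cap Q$ if $\mu(S)\le s'$, and $S'=\emptyset$ otherwise. Then
$$\mathbb E\,\mu(S')\ge a\mu(\Omega)/8,\qquad \mathbb E\,\delta_Q(S')\le\tfrac52aD\phi^*\mu(\Omega).$$
So with probability at least $a/16$ the set $S'$ is non-empty and $\delta_Q(S')\le40D\phi^*\mu(S')$.

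Starting from $Q=\Omega$, remove such sets until half of the measure is gone. This gives disjoint clusters, each of measure at most $s'$, whose $\delta_U$ sum to at most $85D\phi^*\mu(\Omega)$. If $\mu(\Omega)\le ms$, then $s'\le6s$ and the best cluster gives (a).

Otherwise put $y=\mu(\Omega)/(144k^2)$. Then $y\ge s'$ and $y\ge12Hks$. Merge the clusters into groups of measure between $y$ and $2y$. There are at least $24k^2$ groups, and the $12k^2$ with least boundary have ratio $O(D\phi^*)$. This gives (b). ■

## III. Choosing a Scale for Each Class

### A. The Cost of Isolating a Terminal

For a seeded class $i$ and $\sigma>0$, define
$$h_i(\sigma)=\min\Big\{\frac{\delta(J)}{\sigma-\mu(J)}:\ t_i\in J,\ J\text{ admissible for }i,\ \mu(J)<\sigma\Big\},\tag{3}$$
with $h_i(\sigma)=\infty$ if there is no such $J$. This measures what the terminal costs its class when the class has volume about $\sigma$.

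*Lemma 2:* Where $h_i(\sigma)$ is finite, minimizers $J_i(\sigma)$ can be computed so that the following hold.

(a) $\mu(J_i(\sigma))<\sigma$ and $\delta(J_i(\sigma))\le\sigma h_i(\sigma)$.

(b) $h_i$ is non-increasing, and $h_i(2\sigma)\le h_i(\sigma)/2$.

(c) If $S\ni t_i$ is admissible for $i$ and $2\mu(S)\le\sigma$, then $h_i(\sigma)\le2\delta(S)/\sigma\le\phi(S)$.

(d) Sets $J_i(\sigma)$ and $J_l(\sigma')$ with $i\ne l$ are disjoint.

*Proof:* Parts (a)–(c) follow from (3). For (d) we use isolating cuts [11]. Let $I_i$ be the smallest minimizer of $\delta$ among the admissible sets containing $t_i$. Since $\delta(I_i\setminus I_l)+\delta(I_l\setminus I_i)\le\delta(I_i)+\delta(I_l)$, the sets $I_i$ are disjoint. Submodularity gives $\delta(J\cap I_i)\le\delta(J)$ for every $J$ in (3), so we may take $J_i(\sigma)\subseteq I_i$. ■

### B. Two Sweeps over the Scales

The algorithm makes $O(\log R)$ *decisions*, each of which is the choice of a non-negative *budget*. We say that a group of decisions *requires* $O(x)$ if each decision has a threshold, depending on the earlier decisions and on the optimal partition, with two properties. The stated conclusion holds whenever all budgets meet their thresholds, and the thresholds then sum to $O(x)$. Suitable budgets are found by enumeration in Section VI-C. We write $\Pi$ for the sum of all budgets.

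A terminal $t_i$ is *steep at $\sigma$* if $h_i(\sigma/K)>4Kh_i(\sigma)$.

**Algorithm 3.1: Choice of Scales**

Sweep twice through the scales $2\le\sigma\le4R$ in increasing order. At each step do the following.

1. List the terminals with $h_i(\sigma)<\infty$ that have not yet been accepted in the current sweep, in increasing order of $h_i(\sigma)$. In the first sweep, list only those that are steep at $\sigma$.
2. Give $t_i$ the price $h_i(K\sigma)$. Accept the longest prefix whose total price is within the budget of this step.

Finally set $\sigma_i=K\sigma$, where $\sigma$ is the least scale at which $t_i$ was accepted in either sweep.

By construction, $\sum_ih_i(\sigma_i)\le\Pi$. The scales $\sigma_i$ need not resemble the volumes $\mu(S_i)$. The next lemma shows that the optimal partition can be rearranged to fit them.

*Lemma 3:* The decisions of Algorithm 3.1 require $O(\mathrm{OPT})$ for the following conclusion. Every terminal is accepted. There are disjoint non-empty sets $B_1,\dots,B_k$, with $B_i$ admissible for $i$, and a set $C_i\ni t_i$ for each seeded class, such that

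(i) $\mu(B_i)\ge\theta\sigma_i$ for each seeded class;

(ii) either $C_i=B_i$ or $\mu(C_i)\le\varepsilon\mu(B_i)$;

(iii) $\sum_i\phi(B_i)+\sum_{i\text{ seeded}}\delta(C_i)/\mu(B_i)=O(\mathrm{OPT})$.

*Proof:* **Thresholds for the first sweep.** For a seeded class let $\sigma(i)$ be the scale in $[2\mu(S_i),4\mu(S_i))$. Then $h_i(\sigma(i))\le\phi(S_i)$. Call $i$ *critical* if $t_i$ is steep at $\sigma(i)$. Let $\Gamma_\sigma$ be the sum of $\phi(S_i)$ over the critical classes with $\sigma(i)=\sigma$.

At step $\sigma$, call a class $b$ *small* if $2\mu(S_b)\le K\sigma$. For a listed class $l$ that is not small, let $Z_l$ be $J_l(\sigma)$ with the sets $S_b$ of all small classes removed. Put $e_l=w(Z_l,J_l(\sigma)\setminus Z_l)$. Then $t_l\in Z_l$ and
$$\delta(Z_l)\le\sigma h_l(\sigma)+e_l.\tag{4}$$
Call $l$ *blocked* if $\mu(Z_l)\le\sigma/(2K)$, and a *donor* otherwise.

The threshold is the price of the shortest prefix that either contains all listed critical classes with $\sigma(i)=\sigma$, or has donors with $\sum h_l(\sigma)>12\Gamma_\sigma$. We bound the three kinds of entry in these prefixes.

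- Every entry has $h_l(\sigma)\le\Gamma_\sigma$. So the donors have $\sum h_l(\sigma)\le13\Gamma_\sigma$, which also bounds their price.
- A small class $l$ has price at most $\phi(S_l)$, and it is accepted only once.
- For a blocked class, Lemma 2(c) and steepness give $2K\delta(Z_l)/\sigma\ge h_l(\sigma/K)>4Kh_l(\sigma)$. With (4), this gives $h_l(\sigma)\le e_l/\sigma$.

An edge counted in $e_l$ leaves some $S_b$ with $1/\sigma\le K/(2\mu(S_b))$. By Lemma 2(d) it is counted for only one $l$. Thus the sum of $e_l/\sigma$ over all accepted terminals is $O(\mathrm{OPT})$, and so is the sum of the thresholds.

**The first exchange.** A critical class that is still unaccepted after step $\sigma(i)$ is *needy* at that scale. Suppose that $q_\sigma>0$ classes are needy at $\sigma$. Each donor $l$ of the prefix above has $h_l(\sigma)\le\phi(S_i)$ for every one of them. There are therefore more than $12q_\sigma$ such donors.

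Form a matrix with one column for each of these donors, over all such scales. The column has a 1 in a row for its scale, and the entry $K\mu(Z_l\cap S_b)/(2\mu(S_b))$ in a row for each class $b$. Since $Z_l$ avoids the small classes and $\mu(Z_l)<\sigma$, the column sums to at most 2.

Apply (T4) to the vector with all entries $1/4$. This selects at least $3q_\sigma-2\ge q_\sigma$ donors at each scale. Their sets $Z_l$ cover at most a fraction $1/4+4/K<1/2$ of each $S_b$. Retain exactly $q_\sigma$ donors, pair them with the needy classes, and let $Z$ be the union of their sets $Z_l$. A needy class is never a donor, because it is small at all later steps. Define

- $B_l=Z_l$ for a retained donor $l$;
- $B_i=S_l\setminus Z$ for its needy partner $i$;
- $B_b=S_b\setminus Z$ for every other class.

These sets are disjoint and admissible. A new boundary edge inside $S_b$ leaves some $Z_l$, and then $\mu(S_b)>K\sigma/2$. Together with (4), this gives $\sum\phi(B_i)=O(\mathrm{OPT})$.

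Call the retained donors and the critical classes that are not needy *anchored*. Each anchored class has $t_i\in B_i$, and was accepted at a scale $\sigma$ with $\mu(B_i)\ge\sigma/(2K)=\theta K\sigma$.

For every other seeded class put $c_i=h_i(\varepsilon\mu(B_i)/4)$. A needy class has $\mu(B_i)>K\sigma(i)/4$, so $c_i\le\phi(S_i)$. A non-critical class has $\varepsilon\mu(B_i)/4>\sigma(i)/K$, so $c_i\le4K\phi(S_i)$. Hence $\sum c_i=O(\mathrm{OPT})$.

**The second sweep.** We update the sets $B_i$ as the sweep proceeds. Anchored classes start as *finished*, with $C_i=B_i$. The other seeded classes are *waiting*. The *need* of a waiting class is the scale in $[\varepsilon\mu(B_i)/4,\varepsilon\mu(B_i)/2)$, for its current set $B_i$. We shall see that $h_i$ is finite there, so needs are at least 2.

At step $\sigma$, let $\Gamma'_\sigma$ be the sum of $h_i(\sigma)$ over the waiting classes of need $\sigma$. A listed class $l$ is now called a donor if $\mu(B_l)>K\sigma/2$. The threshold is the price of the shortest prefix that either contains all listed waiting classes of need $\sigma$, or has donors with $\sum h_l(\sigma)>\Gamma'_\sigma$.

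After the step, consider a waiting class $i$ of need $\sigma$. If it has been accepted in this sweep, it becomes finished with $C_i=J_i(\sigma)$. If not, pair it with its own donor $l$ from the prefix. There are enough donors, and $h_l(\sigma)\le h_i(\sigma)$, by the same counting as before.

The two classes now exchange sets. Before the exchange, remove $J_i(\sigma)$ from $B_i$ if $t_i\in B_i$, and remove $J_l(\sigma)$ from $B_l$ if $t_l\in B_l$. Both sets are then free. Class $l$ receives measure more than $\sigma/\varepsilon$ and becomes finished with $C_l=J_l(\sigma)$. Class $i$ receives measure more than $K\sigma/4$, so its need becomes at least $2\sigma$.

Needs increase and are bounded by $R$. Hence all seeded classes are eventually finished, and (i) and (ii) hold. By Lemma 2(b),
$$\sum_\sigma\Gamma'_\sigma\le2\sum_ic_i.$$
The donors in a threshold prefix cost at most $2\Gamma'_\sigma$. An unaccepted class has only exchanged its set for larger ones. So any other entry $l$ costs at most $c_l$ or, if it is anchored, its initial $\phi(B_l)$. The thresholds thus sum to $O(\mathrm{OPT})$.

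Finally, a set loses a terminal at most once. When it does, its value of $\phi$ at most doubles and gains at most $h_i(\sigma)$, where $i$ is the waiting class of the pair. Each new set $C_i$ or $C_l$ also contributes at most $h_i(\sigma)$ to (iii). This proves (iii). ■

From now on $B_i$ and $C_i$ are the sets of Lemma 3, and $s_i=\mu(B_i)$. They are used only in the analysis.

## IV. Covering by Regions

We next remove disjoint *regions* from the graph. Each region $Y$ has a scale $\sigma(Y)\ge\mu(Y)$ and contains at most one terminal.

A set found by Lemma 1 may be an expensive piece cut from a slightly larger cheap set. We therefore adjust it by the flow methods of [14] and [2] before paying for it. When Lemma 1 returns many large sets, we postpone the choice among them and buy *vouchers* instead.

**Algorithm 4.1: Regions**

Begin with $U=V$. For each scale $\theta\le\sigma\le12HR$, in increasing order, do the following.

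1. For each terminal with $\theta\sigma_i=\sigma$, remove the region $Y_i=J_i(\sigma_i)\cap U$ from $U$. Its scale is $\sigma_i$.
2. Put $s=\sigma/(6H)$. Build a list by applying Lemma 1 repeatedly, for as long as $U$ has a non-terminal node of measure at most $s$.
   - In case (a), replace $X$ by a subset of $X$ with the least ratio $r=\delta_U/\mu$. Find a free $Y\subseteq U$ that minimizes
   $$\lambda=\frac{\delta_U(Y)}{\mu(Y\cap X)-\mu(Y)/H}\tag{5}$$
   among the sets with positive denominator. Append $Y$, with scale $\sigma$, price $\delta_U(Y)/\sigma$ and *witness* $W=X\cap Y$. Remove $Y$ from $U$.
   - In case (b), record the family, append $k$ vouchers of scale $\sigma$, and end the list. The price of each voucher is the largest ratio $\delta_U/\mu$ in the family.
3. Accept the longest prefix within the budget. Return the unaccepted regions to $U$.

Taking $Y=X$ in (5) shows that $\lambda\le2r$. Also $\mu(Y)<H\mu(X)\le\sigma$. The minimality of $r$ gives
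$$w(W,U\setminus X)=\delta_U(X)-\delta_U(X\setminus Y)+w(W,X\setminus Y)\le r\mu(W)+\delta_U(Y).$$
Consequently,
$$\delta_U(Y)\le\lambda\mu(W)\le2r\mu(W),\qquad w(W,Y\setminus W)\le3r\mu(W).\tag{6}$$

Every region removed after $Y$ has scale at least $\theta\sigma(Y)$. Charging each boundary edge to the first region that contains one of its ends gives
$$\sum_Y\delta(Y)/\sigma(Y)=O(\Pi).\tag{7}$$

Let $\ell_i$ be the scale in $[6Hs_i,12Hs_i)$. Class $i$ is *exposed* if more than half of the measure of $B_i$ is still in $U$ after step $\ell_i$. Let $n_\sigma$ be the number of exposed classes with $\ell_i=\sigma$.

For an entry of the list, call class $b$ *heavy* if $\mu(B_b\cap X)\ge2s_b/H$. The *spare* part of the witness is what remains of $W$ when the heavy sets $B_b$ are deleted. The entry is *useful* if its spare part has measure at least $\mu(W)/2$.

*Lemma 4:* The decisions of Algorithm 4.1 require $O(\alpha\,\mathrm{OPT})$ for the following conclusion. Some accepted useful regions can be *marked* so that

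(i) at each scale $\sigma$, either at least $n_\sigma$ vouchers are accepted, or the marked witnesses have total measure at least $8n_\sigma\sigma$;

(ii) $\sum_{Y\text{ marked}}w(W,Y\setminus W)/\sigma(Y)=O(\alpha\,\mathrm{OPT})$.

*Proof:* If $s_b\le\sigma$, then $B_b\cap U$ is free while the list of step $\sigma$ is built. Indeed, a seeded class $b$ has $\theta\sigma_b\le s_b$, so its terminal has already been removed.

Let $\Gamma''_\sigma$ be the sum of $\phi(B_i)$ over the classes with $\ell_i=\sigma$. Suppose that one of them still has more than half of its measure in $U$. Then $B_i\cap U$ is a candidate in Lemma 1. So the list continues, and the next ratio $r$, or the voucher price, is at most $2\alpha\phi(B_i)$.

The threshold is the price of the shortest prefix that satisfies one of two conditions:

- it contains at least as many vouchers as the number of these classes that it leaves exposed;
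- its useful entries have $\sum r\mu(W)/\sigma>16\alpha\Gamma''_\sigma$.

The whole list satisfies the first condition, so the prefix exists. Mark its useful entries.

The first condition persists for longer prefixes. Under the second, every marked entry has $r\le2\alpha\phi(B_i)$ for each of the $n_\sigma$ classes that end up exposed. Hence $\sum\mu(W)\ge8n_\sigma\sigma$. This proves (i).

Since the prefix is shortest, its useful entries have $\sum r\mu(W)/\sigma\le18\alpha\Gamma''_\sigma$, and its vouchers cost at most $2\alpha\Gamma''_\sigma$. By (6), this proves (ii) and bounds the price of the useful entries.

It remains to price the other regions. A heavy class has $s_b\le H\mu(X)/2\le\sigma/2$. So $B_b\cap U$ is free and competes in (5), with denominator at least $s_b/H$. Therefore $\lambda\le H\phi(B_b)$. If the entry is not useful, heavy classes hold more than half of $W$, and
$$\frac{\delta_U(Y)}\sigma\le\frac{2\lambda}\sigma\sum_{b\text{ heavy}}\mu(B_b\cap W)\le H\sum_b\phi(B_b)\frac{\mu(B_b\cap Y)}{s_b}.$$
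The accepted regions are disjoint, so these prices sum to at most $H\sum_b\phi(B_b)=O(\mathrm{OPT})$. ■

## V. Splitting the Regions

Several classes may depend on the same region, so the regions must be split. Fix a scale $\sigma$ and put $\tau=\gamma\sigma$. The *$\tau$-value* of a set $P$ is $\min(1,\mu(P)/\tau)$, and the $\tau/8$-value is defined in the same way. The total value of a partition does not decrease under refinement.

Given an initial partition of a region, we define its *greedy sequence* as follows. Call a part *big* if it has measure at least $\tau/4$. Apply (T1) to every big part with at least two nodes, perform the sparsest cut found, and repeat.

*Lemma 5:* Consider regions of measure at most $2\sigma$, each with at most one terminal, an initial partition, and a *target* partition that refines it. Let $u$ be the total $\tau$-value of the target parts. Let $\kappa$ be the weight of the edges that join different target parts within one initial part. Then the greedy sequences can be stopped so that the total $\tau/8$-value is at least $\lfloor u\rfloor$ and the greedy cuts have total weight $O(\alpha\kappa)$.

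*Proof:* Consider one region, with quantities $u_Y$ and $\kappa_Y$. Put $q=\lfloor u_Y+\frac12\rfloor$ and $f=\max(0,u_Y-q)<\frac12$. Suppose that the current $\tau/8$-value $v$ is less than $q+2f$, and that there are $j$ big parts. Then $j\le q$. Moreover $u_Y-j\ge f$, and $u_Y-j\ge\frac12$ if $v<q$. Both for $f=0$ and for $f>0$ we have
$$u_Y-j>0,\qquad v-j\le2(u_Y-j).$$
The parts that are not big therefore have total measure at most $(v-j)\tau/4\le(u_Y-j)\tau/2$.

For each big part, choose a target part that meets it in the largest measure. The target parts that are never chosen have measure at least $(u_Y-j)\tau$. So at least $(u_Y-j)\tau/2$ of their measure lies in big parts. Each of their intersections with a big part has at most half the measure of that part. The cuts defined by these intersections have total weight at most $2\kappa_Y$. One of these cuts thus has sparsity at most $4\kappa_Y/((u_Y-j)\tau)$.

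Let $X$ be the smaller side of the next greedy cut. The value increases by $g=\min(1,8\mu(X)/\tau)\ge\mu(X)/\sigma$. The weight of the cut is therefore
$$O\big(\alpha\kappa_Y\,g/(u_Y-j)\big).\tag{8}$$
Since $q=O(1)$, reaching value $q$ costs $O(\alpha\kappa_Y)$. If $f>0$, we may continue until the value is at least $q+2f$. This secures a gain $g_Y\in[2f,2]$ over $q$, at a further cost of $O(\alpha\kappa_Yg_Y/f)$.

Now bring every region to its value $q$, and let $F$ be the sum of the numbers $f$. If $F<1$, then $\sum q>u-1$ and we are done. Otherwise, the regions with $f>0$ and $\kappa_Y/f\le2\kappa/F$ have $\sum f\ge F/2$. Continue these regions, one at a time, until their gains reach $F$. The gains then total at most $F+2\le3F$, so the further cost is $O(\alpha\kappa)$. ■

**Algorithm 5.1: Items**

For each scale $\sigma$ do the following.

1. Make two runs, each with its own budget. The first uses $\mu$. The second adds $\tau$ to the measure of every terminal.

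   In a run, each region of scale $\sigma$ offers several options. An option is a stopping point of the greedy sequence that starts from $\{Y\}$ or, for a free region, from $\{W,Y\setminus W\}$. Its price is the weight cut inside $Y$, divided by $\sigma$.

   Choose one option per region by knapsack dynamic programming, with prices rounded down to multiples of $1/n$ of the budget. The total price is at most twice the budget. The total $\tau/8$-value is at least that of any choice within the budget.
2. Take the common refinement of the two runs. Let $P_i$ be the part containing $t_i$. Let $v^f$ and $v^t$ be the total $\tau/8$-values, under $\mu$, of the free parts and of the terminal parts.
3. Group the free parts into *items*. A part of value at least $1/2$ is an item by itself. Smaller parts are merged until their values add up to at least $1/2$, and a remainder of value below $1/2$ is discarded.
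4. Among the classes with $\sigma_i=\sigma$, *close* the $\lfloor v^t+\frac12\rfloor$ classes with the least $\phi(P_i)$.

A closed class will consist of its part $P_i$ alone. An item or voucher of scale $\sigma$ is said to have *worth* $\sigma$. Each item has measure at least $\tau/16$. If $N^f$ items are formed and $N^t$ classes are closed, then
$$N^f>v^f-\tfrac12,\qquad N^t>v^t-\tfrac12.\tag{9}$$

By (7), the sum of $\delta(P)/\sigma$ over all parts and scales is $O(\Pi)$. It follows that
$$\sum_{\text{items }I}\phi(I)+\sum_{i\text{ seeded}}\frac{\delta(P_i)}{\sigma_i}+\sum_{i\text{ closed}}\phi(P_i)=O(\Pi).\tag{10}$$
Only the last sum needs an argument. Let $p_i$ be twice the value of $P_i$, capped at 1. At each scale $\sum p_i\ge\lfloor v^t+\frac12\rfloor$. The closed classes therefore contribute at most $\sum p_i\phi(P_i)\le16\sum\delta(P_i)/\tau$.

## VI. Allocation and the Approximation Guarantee

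### A. Existence of an Allocation

Give each seeded class the *demand* $d_i=\varepsilon\theta\sigma_i$, and each unseeded class the demand $\theta$.

*Lemma 6:* The decisions of Algorithm 5.1 require $O(\alpha\,\mathrm{OPT})$ for the following conclusion. The items and vouchers can be distributed so that every class that is not closed receives total worth at least its demand.

*Proof:* **Sorting the classes.** For a seeded class, replace $C_i$ by $Y_i$ if $\sigma_i\le\varepsilon s_i$, and by $C_i\cap Y_i$ otherwise. By Lemma 3, we still have either $C_i\subseteq B_i$ or $\mu(C_i)\le\varepsilon s_i$, and
$$\sum_iw(C_i,Y_i\setminus C_i)/\sigma_i=O(\mathrm{OPT}).\tag{11}$$
Call $i$ *settled* if $\mu(C_i)>\varepsilon s_i$. For every other class put $B_i'=B_i\setminus C_i$, where $C_i=\emptyset$ for unseeded classes. The sets $B_i'$ are free.

Suppose that $i$ is neither settled nor exposed. Then $B_i'$ has measure at least $3s_i/8$ in regions of scale at most $\ell_i/\theta<2^{40}s_i$. Call $i$ *fine* if at least $s_i/4$ of this lies in regions of scale at most $\varepsilon s_i$, and *coarse* otherwise.

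There are fewer than 64 scales between $\varepsilon s_i$ and $2^{40}s_i$. We may thus assign each coarse class to a scale $\sigma>\varepsilon s_i$ whose regions contain a measure $m_i\ge s_i/512$ of $B_i'$. At this scale,
$$\tau\le m_i/4,\qquad 2s_i/H\le m_i/8.\tag{12}$$

**Target partitions.** For a region of scale $\sigma$, take the initial partition $\{W,Y\setminus W\}$ if it is marked, and $\{Y\}$ otherwise. Refine it by the sets $B_i'$ of the coarse classes assigned to $\sigma$, and also by $C_l$ if the region is $Y_l$. Let $Q_l\subseteq C_l$ be the target part containing $t_l$. Let $u^f$ and $u^t$ be the total $\tau$-values of the free and the terminal target parts of this scale.

By Lemma 3(iii) and (11), the sum of $\kappa/\sigma$ over all scales is $O(\mathrm{OPT})$. Lemmas 4(ii) and 5 then give thresholds of total $O(\alpha\,\mathrm{OPT})$ for both runs.

The first run ensures that $v^f+v^t\ge\lfloor u^f+u^t\rfloor$. In the second run every terminal part has value exactly 1, both in the target and in the greedy partition. This run therefore ensures that $v^f\ge\lfloor u^f\rfloor$. With (9),
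$$N^f\ge\lfloor u^f\rfloor,\qquad N^f+N^t\ge\lfloor u^f\rfloor+\lfloor u^t\rfloor.\tag{13}$$

**Coarse and exposed classes.** For each coarse class $i$ assigned to $\sigma$, we *reserve* target parts inside $B_i'$ of total measure at least $\tau$. If its parts outside the spare parts of marked witnesses have that much measure, reserve those.

Otherwise it has measure more than $3m_i/4$ in spare parts of marked witnesses. By (12), this comes in pieces smaller than $m_i/8$. Reserve such pieces until $\tau$ is reached. They total at most $3m_i/8$. In both cases, at most half of the spare measure of the class is reserved.

Let $a_\sigma$ be the number of coarse classes assigned to $\sigma$, and let $F_\sigma$ be the measure of the unreserved free target parts. Every part has measure at most $\sigma$, so $u^f\ge a_\sigma+F_\sigma/\sigma$. By Lemma 4(i), either there are $n_\sigma$ vouchers or $F_\sigma\ge2n_\sigma\sigma$.

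Hence $\lfloor u^f\rfloor$ items and the vouchers suffice to give one item or voucher to each coarse or exposed class of this scale, with $\lfloor F_\sigma/(2\sigma)\rfloor$ items left over. Each class served in this way receives worth at least $\varepsilon s_i$.

**Terminal parts.** A settled class $l$ with $\sigma_l=\sigma$ has $Q_l=C_l$, of measure more than $\varepsilon s_l\ge\tau$. It contributes 1 to $u^t$.

For any other class $l$ with $\sigma_l=\sigma$, put
$$\omega_l=\min(\varepsilon s_l,\sigma),\qquad \pi_l=\mu(Q_l)/\omega_l.$$
Since $\omega_l\ge\max(\tau,\mu(Q_l))$, the number $\pi_l$ is at most the $\tau$-value of $Q_l$. Call the $\lfloor\sum\pi_l\rfloor$ classes with the largest $\omega_l$ *leavers*. Then
$$\#\text{settled}+\#\text{leavers}\le\lfloor u^t\rfloor,\qquad \sum_{\text{leavers}}\omega_l\ge\sum_{l\text{ not settled}}\mu(Q_l)-\sigma.\tag{14}$$
For each leaver, create a *token* of scale $\sigma$ and worth $\omega_l$. It stands for the items that the leaver will give up. Regard the leftover items as tokens too.

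**Fine classes.** Let $M_\sigma$ be the measure that the sets $B_i'$ of fine classes have in regions of scale $\sigma$. All of it lies in unreserved free parts, or in parts $Q_l$ of classes that are not settled. By (14), the tokens of scale $\sigma$ have total worth at least $M_\sigma/2-2\sigma$.

Number the fine classes in increasing order of $s_i$. In turn, give class $i$ tokens of scale at most $\varepsilon s_i$ until their worth reaches $\varepsilon s_i$. It takes at most $2\varepsilon s_i$. The worth available to it is at least
$$\frac18\sum_{b\le i}s_b-4\varepsilon s_i-2\varepsilon\sum_{b<i}s_b\ge\varepsilon s_i.$$
Every class that is not settled now has a bundle of worth at least $\varepsilon s_i$.

**Removing the leavers.** In the bundle of each class that is not a leaver, replace the token of every leaver $l$ by the bundle of $l$, and repeat. Each token lies in at most one bundle. The substitutions therefore follow disjoint finite trees, rooted at classes that are not leavers. No worth is lost, because $\omega_l\le\varepsilon s_l$.

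All classes except the settled ones and the leavers now hold items and vouchers of worth at least $\varepsilon s_i$. This meets their demands: seeded classes have $s_i\ge\theta\sigma_i$, and every item or voucher has worth at least $\theta$.

The algorithm may have closed different classes. However, all seeded classes with the same $\sigma_i$ have the same demand, so their bundles can be passed among them. If fewer classes of scale $\sigma$ are closed than are settled or leavers, then (13) and (14) leave at least one unused item of worth $\sigma$ for each class left without a bundle. ■

### B. Constructing the Partition

*Lemma 7:* If an allocation as in Lemma 6 exists, then a feasible partition with $N_{cut}=O(\Pi)$ can be computed in polynomial time.

*Proof:* We first compute an allocation. All worths and demands are powers of two. Let $d$ be the least remaining demand. Merge the objects of worth below $d$ into as many blocks of worth exactly $d$ as possible, and discard the rest. Give a smallest object or block to a class of demand $d$, and repeat.

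Both operations preserve feasibility. In a feasible allocation, each class's objects of worth below $d$ can be thinned to a total that is a multiple of $d$, and hence regrouped into blocks. After that, the class of demand $d$ can exchange any object it holds for a smallest one.

Let $L_i$ be the union of the items of class $i$, together with $P_i$ if the class is seeded. These sets are disjoint.

Next we redeem the vouchers, one class at a time. If class $i$ holds vouchers, let $\sigma$ be their largest scale. Their total worth is at most $2k\sigma$, and every set in the family recorded at step $\sigma$ has at least that measure. Choose from this family a set $Z_i$ that covers at most a fraction $1/(6k)$ of each $L_b$ and of each previously chosen $Z_b$. Each of these at most $2k$ sets rules out fewer than $6k$ of the $12k^2$ candidates, so a choice exists.

The ratio $\delta_U(Z_i)/\mu(Z_i)$ is at most the price of a voucher held by $i$. The rest of the boundary of $Z_i$ goes to regions of scale at most $\sigma/\theta$, and the sets chosen at one scale are disjoint. Summing a geometric series over $\sigma$ and using (7) gives $\sum\phi(Z_i)=O(\Pi)$.

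Put $E_i=L_i\cup Z_i$, with $Z_i=\emptyset$ if the class has no voucher. For a class that is not closed, $\mu(E_i)$ is at least a constant times the worth it received. In particular $\mu(E_i)=\Omega(\sigma_i)$ if it is seeded. So (10) gives $\sum\phi(E_i)=O(\Pi)$.

Order the sets $E_i$ by increasing measure, and let $A_i$ be $E_i$ without the earlier sets. Each earlier set meets $E_i$ in measure at most $\mu(E_i)/(2k)$, so $\mu(A_i)\ge\mu(E_i)/2$. Each new boundary edge leaves an earlier set, which is no larger. Hence $\sum\phi(A_i)\le4\sum\phi(E_i)$. Each $A_i$ keeps its terminal, because all the sets $E_b$ are admissible.

Finally, add the unused nodes to the class of largest measure. Its boundary is then at most the sum of the other boundaries, so the objective at most doubles. ■

### C. The Main Theorem

*Theorem 1:* Consider problem (1) with any feasible set of hard and including constraints. There is a randomized algorithm, running in time polynomial in the input size and in $R=\mu(V)/\min_v\mu(v)$, that returns a partition into exactly $k$ non-empty classes satisfying all the constraints. With high probability,
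$$N_{cut}\le O\big(\sqrt{\log n\log k}\big)\,\mathrm{OPT}.$$
If the graph obtained by merging the including constraints and deleting the labelled nodes excludes a fixed minor, the factor is a constant depending only on that minor.

*Proof:* Algorithms 3.1, 4.1 and 5.1 make $N=O(\log R)$ decisions in total. By Lemmas 3, 4 and 6, there is an absolute constant $c$ such that the thresholds sum to at most $c\alpha\,\mathrm{OPT}$ along any run that meets them.

Try $\Gamma=0$, and all powers of two $\Gamma$ in a range covering the possible positive values of $c\alpha\,\mathrm{OPT}$. There are polynomially many. For each $\Gamma$, branch at every decision over all budgets that are multiples of $\Gamma/N$, keeping their total at most $2\Gamma$. The number of branches is at most $\binom{3N}{N}=R^{O(1)}$. By repetition, all randomized subroutines succeed on all branches with high probability.

Take $\Gamma$ between $c\alpha\,\mathrm{OPT}$ and twice that value. Follow the branch that rounds each threshold up to a multiple of $\Gamma/N$. Its budgets total $\Pi\le2\Gamma$. By Lemmas 6 and 7, this branch produces a feasible partition of value $O(\alpha\,\mathrm{OPT})$.

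We discard the branches that leave a terminal unaccepted or admit no allocation, and return the best partition found. If there is none, we return any feasible partition. ■

*Corollary 1:* On a four-connected pixel grid with affinities in $[0,1]$ and unit diagonal, the $k$-class Normalized Cut with arbitrary hard constraints has a randomized polynomial-time constant-factor approximation. The constant does not depend on the image, on $k$ or on the labelled pixels.

*Proof:* The unlabelled pixels induce a planar graph, and $R\le5n$. ■

## VII. Conclusions

The multi-class Normalized Cut can be approximated while hard and including constraints are enforced exactly, for any number of classes. For polynomially related node volumes this takes polynomial time, and on four-connected pixel grids with hard constraints the ratio is constant. In principle this also settles the initialization question of [12] for these constraints. A local search that starts from our partition, keeps it feasible and never increases (1) inherits the guarantee.

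Several issues remain. The running time depends polynomially on $R$ rather than on $\log R$. The constants and the degree of the polynomial are far from practical. Finally, grids with larger neighbourhoods do not exclude a fixed minor, so only the general bound applies to them.
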